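\documentclass[11pt,reqno]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Smooth fit for regular-singular equilibria under the mean-variance criterion: The critical H\"older exponent is one quarter}
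\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang, Luo and Zhang characterize mean-variance equilibria of regular-singular control when the value function $V$ and the expected terminal state $g$ are smooth. We determine how much regularity of $g$ is needed for smooth fit, in a fairly priced reinsurance model within their framework. The coefficients do not depend on the exposure and vanish at high levels of cover. If the regular control can switch off the noise, the critical H\"older exponent of $g$ is $1/4$. If it cannot, the exponent is $1/2$. Below the critical exponent, every nonincreasing Lipschitz curve is an equilibrium exit boundary, provided that risk aversion is below an explicit bound depending on the oscillation of the curve. The function $V$ is then locally Lipschitz before maturity and has a kink along the whole curve. Above the critical exponent, an equilibrium with locally Lipschitz $V$ has smooth fit at every Lipschitz exit boundary that is approached at full business volume. As an application, when risk aversion is at most one fifth of the underwriting margin, an equilibrium attains the optimal pre-commitment cost among plans with nonrandom total cover, for every horizon and every capacity.
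\end{abstract}

\section{Introduction}

A variance cannot be computed by iterating conditional expectations, so a plan that minimizes a mean-variance (MV) cost is usually rejected when it is reconsidered later. One response is to assume pre-commitment and to solve the problem by embedding, as in \citet{LN} and \citet{ZL}. Another, due to \citet{St}, treats the successive selves of the agent as players and looks for an equilibrium. In continuous time this leads to an extended Hamilton--Jacobi--Bellman (HJB) system for two unknowns, the value function $V$ and the expected terminal state $g$; see \citet{BC} and \citet{BKM}.

Equilibrium singular control laws were introduced by \citet{LLY} for non-exponential discounting, and a wider class of strategies was studied by \citet{BLR}. \citet{LLZ} treat the MV criterion with a regular and a singular control. In their framework the coefficients may depend on the level of the singular control, and the two controls are perturbed together. They prove that the extended HJB system is sufficient and necessary for equilibrium when $V,g\in C^{2,1,1}$. They also note that sufficiency survives with less regularity, and in their own explicit solution $g$ has a kink. \citet{JLL} develop the corresponding theory for non-exponential discounting.

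When the equations are solved region by region, the free boundary is located by smooth fit, that is, by the differentiability of $V$ across it. For time-inconsistent stopping, smooth fit was shown to be necessary by \citet[Theorem 3.5]{CL}, who cover the MV criterion, and by \citet[Theorem 3.6]{LY}, who allow a regular control. Both theorems assume that the auxiliary functions are twice differentiable up to the boundary from each side. See \citet{BWZ} for general discounting, and \citet{TWZ} for the converse difficulty that a smoothly pasted candidate need not be an equilibrium. In a stopping problem, $g$ is part of the data on the stopping region. In singular control it depends there on how much the equilibrium buys, so smooth data do not make it smooth.

This paper asks how far the regularity of $g$ can be lowered before smooth fit is lost. We answer the question for one model in the framework of \citet{LLZ}, in which an insurer chooses its business volume and can leave the business by buying enough cover. Put
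\begin{equation}\label{alpha*}
\alpha_*:=\begin{cases}1/4,&\text{if zero volume is allowed},\\ 1/2,&\text{otherwise.}\end{cases}
\end{equation}
Our results are the following.

First, for every $\alpha<\alpha_*$ we construct equilibria with a prescribed nonincreasing exit boundary, under a bound on risk aversion that does not involve the horizon or the capacity (Theorem~\ref{thm:construct}). Both $V$ and $g$ are continuous. Before maturity $V$ is locally Lipschitz, $g$ is locally $\alpha$-H\"older, and smooth fit fails at every point of the boundary. An insurer on the boundary gains an amount of order $\sqrt h$ from the kink by waiting for a time $h$. It is deterred because the amount bought just beyond the boundary has a cusp, which makes waiting too risky. Thus the mechanism differs from the multiplicity in \citet{HN}, where a short delay is not among the deviations.

Second, the exponent is sharp (Theorem~\ref{thm:fit}). If $V$ is locally Lipschitz and $g$ is locally $\alpha$-H\"older with $\alpha>\alpha_*$, then smooth fit holds at every Lipschitz exit boundary approached at full volume. The value $1/4$ comes from a joint perturbation: the insurer postpones the purchase, and switches off the noise as soon as it is at depth $h$ in the action region. It remains in the waiting region with probability of order $\sqrt h$. The kink then yields a gain of order $h$, at a variance of order $h^{1/2+2\alpha}$. That joint and separate perturbations can lead to different equilibria was shown in other settings by \citet{LY} and \citet{JLL}. We know of no earlier regularity threshold of this kind.

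Finally, we measure what is lost with smooth fit (Theorem~\ref{thm:range}). If risk aversion is at most one fifth of the underwriting margin, every cost between that of leaving at once and that of the best pre-committed plan with nonrandom total cover is an equilibrium cost.

None of this contradicts the theorems of \citet{LLZ}. It gives a limit to their extension to nonsmooth equilibria. The endpoint $\alpha=\alpha_*$ is not treated.

Section~\ref{sec:model} describes the model. Section~\ref{sec:suff} constructs the equilibria, and Section~\ref{sec:nec} proves the necessity of smooth fit. Section~\ref{sec:app} contains the applications. Two lemmas are proved in the appendices.

\section{Model}\label{sec:model}
\subsection{Problem setting}

Fix $\lambda,\gamma,T,m>0$ and a Brownian motion $B$. The regular control $\pi$ is progressively measurable with values in a set $U_1$. The singular control $\xi$ is adapted, nondecreasing and c\`adl\`ag with values in $[0,m]$. The risk exposure follows
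\begin{equation}\label{X}
\dd X_s=-\lambda r(\xi_s)\pi_s\,\dd s-\sqrt{r(\xi_s)\pi_s}\,\dd B_s-\dd\xi_s,\qquad X_{t-}=x,\quad \xi_{t-}=y.
\end{equation}

\begin{assumption}\label{as:model}
The set $U_1\subset[0,1]$ is compact and contains $1$. Moreover $r=\varrho^2$, where $\varrho$ is smooth and nonincreasing, $\varrho(0)=1$, and for some $\bar y\in(0,m)$ we have $\varrho>0$ on $[0,\bar y)$ and $\varrho=0$ on $[\bar y,m]$.
\end{assumption}

This assumption is in force throughout. Here $\pi$ is the volume of independent policies, $r(\xi)$ is the retained fraction, and $\lambda$ is the underwriting margin. Once the cover reaches $\bar y$, the insurer has left the business. In \eqref{alpha*}, $\alpha_*=1/4$ exactly when $0\in U_1$. The cost to be minimized is
\begin{equation}\label{J}
J(x,t,y;\pi,\xi)=\E[X_T]+\gamma\Var[X_T]+\E\int_{[t,T]}(1+\ell)\circ\dd\xi_s .
\end{equation}
The loading $\ell$ is a bounded nonnegative function on $\Qc:=\R\times[0,T]\times[0,m]$, and $\circ$ means that a jump is paid for unit by unit. This is the problem of \citet{LLZ} with $\theta c\,\mathrm e^{\rho(T-t)}=1+\ell$. \emph{Except in Theorem~\ref{thm:construct}(3), the premium is fair: $\ell\equiv0$.} We write $\Qc_T:=\Qc\cap\{t<T\}$. The $\sigma$-field at the initial time is trivial.

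It is convenient to replace $x$ by the gross surplus $z:=-(x+y)$. The process $Z:=-(X+\xi)$ is continuous and satisfies
\[
\dd Z_s=\lambda r(\xi_s)\pi_s\,\dd s+\sqrt{r(\xi_s)\pi_s}\,\dd B_s .
\]
We denote by $Y$ a Brownian motion with drift $\lambda$ started at $0$. By time change, $Z_s=z+Y_{A_s}$, where $A_s=\int_t^s r(\xi_u)\pi_u\,\dd u$ is a stopping time of a filtration in which $Y$ is such a motion.

\subsection{Control Laws and Equilibrium Framework}

A control law consists of a Borel map $\Pi:\Qc\to U_1$ and a division $\Xi=(W,P)$ of $\Qc$ into a waiting and an action region. An admissible law generates from each initial state a unique pair $(\widehat\pi,\widehat\xi)$, where $\widehat\pi$ is given by $\Pi$, and $\widehat\xi$ keeps the state in $\overline W$ and acts only in $P$; see \citet[Definition 2.2]{LLZ}. We include the strong Markov property in admissibility. Our examples have action regions of the form $\{(z,t)\in\mathcal S,\ y\le k(z,t)\}$. As in Section 5 and Appendix B of that paper, a state in such a region is moved at once to the level $k(z,t)$, also at time $T$.

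For an admissible law let $V:=J(\cdot\,;\widehat\pi,\widehat\xi)$ and $g:=\E[X_T]$. Then $V=x-v$ and $g=-G$, where
\[
G(z,t,y):=\E[Z_T+\widehat\xi_T],\qquad
v(z,t,y):=\E[Z_T]-z-\gamma\Var[Z_T+\widehat\xi_T]-\E\int\ell\circ\dd\widehat\xi .
\]
Both $v$ and $G-z$ are bounded.

Suppose that a control pair $(u,\eta)$ is used on $[t,t+h)$ and the law is followed afterwards. Put
\[
D:=Z_{t+h}-z,\qquad A:=\int_t^{t+h}r(\eta_s)u_s\,\dd s,\qquad \bar\eta:=\eta_{(t+h)-},\qquad \Cc:=\int_{[t,t+h)}\ell\circ\dd\eta .
\]
By the law of total variance, the resulting decrease of $J$ is
\begin{equation}\label{gain}
\Gc_h=\lambda\E A+\E\,v(z+D,t+h,\bar\eta)-v(z,t,y)-\gamma\Var G(z+D,t+h,\bar\eta)-\E\,\Cc .
\end{equation}

\begin{definition}[{\citealp[Definitions 2.1 and 2.3]{LLZ}}]\label{def:eq}
An admissible law is an equilibrium if its purchase at time $T$ is optimal and $\limsup_{h\downarrow0}\Gc_h/h\le0$ at every point of $\Qc_T$, for every pair $(u,\eta)$ such that, for some constant $M$,
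\begin{equation}\label{growth}
\eta_{(t+h)-}-\eta_t\le Mh\quad\text{a.s. for all small }h .
\end{equation}
\end{definition}

\begin{definition}[Exit point and smooth fit]\label{def:exit}
Let $t_0<T$ and $y<\bar y$. We call $(z_0,t_0,y)$ an exit point of a law if there are a Lipschitz function $\beta$ with $\beta(t_0)=z_0$ and a neighborhood $O$ of $(z_0,t_0)$ such that, for $(z,t)\in O$:

(1) if $z<\beta(t)$, then $(z,t,y)\in W$ and $\Pi(z,t,y)=1$;

(2) if $z\ge\beta(t)$, then $v(z,t,y)=0$, which is the value of leaving at once.

\noindent Smooth fit holds at this point if $v(z,t_0,y)=o(|z-z_0|)$ as $z\to z_0$. Equivalently, $V$ is differentiable in $x$ there.
\end{definition}

\subsection{Elementary Estimates}

The letters $c$ and $C$ denote positive constants that may change from line to line. Uniformly over all pairs $(u,\eta)$,
\begin{equation}\label{moments}
0\le \E D=\lambda\E A\le\lambda h,\qquad \E D^2=\E A+O(h^{3/2}),\qquad \E D^4\le Ch^2 .
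\end{equation}
Let
\[
R_h:=\sqrt h\log(1/h),\qquad \Omega_h:=\Big\{\sup_{t\le s\le t+h}|Z_s-z|\le R_h\Big\}.
\]
The exponential martingale inequality gives $\Pb(\Omega_h^c)=O(h^n)$ for every $n$, again uniformly. Events with this property are called negligible. Since $v$ and $G-z$ are bounded, they change each mean and variance below by $O(h^n)$ only.

Let $\zeta_a$ be the first passage time to $a\in(0,1]$ of a Brownian motion with a fixed drift, and let $s_1>0$. The explicit law of the running maximum gives
\begin{equation}\label{passage}
c\,a\le\Pb(\zeta_a>s)\le Ca/\sqrt s,\qquad 0<s\le s_1 .
\end{equation}

\section{Sufficient Conditions: Equilibria Without Smooth Fit}\label{sec:suff}

In this section we prescribe the exit boundary and build an equilibrium around it. For $\omega>0$ define
\begin{equation}\label{K}
\chi:=1-\Big(1+\frac{2}{\lambda\omega}\Big)^{-1/2},\qquad
K(\omega):=1+2\lambda\omega+\sqrt{2\lambda\omega/\chi^{3}} .
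\end{equation}

\begin{assumption}\label{as:beta}
The function $\beta:[0,T]\to\R$ is nonincreasing and is Lipschitz as a function of $\sqrt{T-t}$. For some $\omega>0$ we have $\beta(0)-\beta(T)\le\omega$ and $\gamma K(\omega)<\lambda$.
\end{assumption}

A Lipschitz function of $t$ is Lipschitz in $\sqrt{T-t}$. For $\omega=1/(2\lambda)$ we have $\chi>1/2$ and $K(\omega)<2+2\sqrt2<5$, so that $\gamma\le\lambda/5$ suffices.

Fix $\alpha\in(0,1/2)$. Choose $L$, and then $w>0$, so that
\begin{equation}\label{Lw}
\alpha L\ge1+\sqrt{2\lambda/\gamma},\qquad Lw\le m-\bar y .
\end{equation}
The function $\Theta(s):=\frac12\big(1+s^\alpha-(1-s)^\alpha\big)$ increases from $0$ to $1$ on $[0,1]$, and
\begin{equation}\label{Theta}
\Theta'\ge\alpha,\qquad \Theta(s)\ge\tfrac12s^\alpha,\qquad 1-\Theta(s)\ge\tfrac12(1-s)^\alpha .
\end{equation}
We cut the half-line $[\beta(t),\infty)$ at the points of $w\mathbb Z$ and place a tooth on each piece. For $z\ge\beta(t)$, let $q$ be the smallest point of $w\mathbb Z$ greater than $z$, and put $p:=\beta(t)\vee(q-w)$ and $e:=(q-p)/2$. Define
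\begin{equation}\label{psi}
\psi_t(z):=\begin{cases}
0,& z<\beta(t),\\
Le\,\Theta\big((z-p)/e\big),& p\le z\le p+e\quad\text{(rising side)},\\
L(q-z),& p+e\le z<q\quad\text{(falling side)},
\end{cases}
\qquad k(z,t):=m-\psi_t(z).
\end{equation}
Then $\bar y<k\le m$. As $t$ increases, $p$ does not increase, so $e$ and $(z-p)/e$ do not decrease. Hence \emph{$k(z,\cdot)$ is nonincreasing}. On a rising side,
\[
\psi_t(z)=\tfrac L2\big[e+e^{1-\alpha}\big((z-p)^\alpha-(p+e-z)^\alpha\big)\big],
\]
and the pieces in \eqref{psi} match. Thus $k$ is continuous, and locally $\alpha$-H\"older in $(z,t)$ for $t<T$. Our law is
\begin{equation}\label{law}
\Pi\equiv1,\qquad P:=\{y\le k(z,t)\}\cap\big(\{z\ge\beta(t)\}\cup\{t=T\}\big),\qquad W:=\Qc\setminus P .
\end{equation}

\begin{theorem}\label{thm:construct}
Let Assumption~\ref{as:beta} hold and let $0<\alpha<\alpha_*$.

(1) The law \eqref{law} is an equilibrium for the fair premium.

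(2) Its functions $V$ and $g$ are continuous on $\Qc$. On $\Qc_T$, $V$ is locally Lipschitz and $g$ is locally $\alpha$-H\"older. Every point $(\beta(t),t,y)$ with $t<T$ and $y<\bar y$ is an exit point at which smooth fit fails.

(3) If $\alpha<1/4$, the law is also an equilibrium, with the same $V$ and $g$, for the loading $\ell=2\gamma(y-k(z,t))^+$. In this case $\sup_{(u,\eta)}\Gc_h\le o(h)$ at every point of $\Qc_T$, where the supremum is over all control pairs, without the restriction \eqref{growth}.
\end{theorem}

\begin{remark}
With the fair premium, an insurer that leaves is indifferent among the levels in $[\bar y,m]$. \citet[Assumption 2.1]{LLZ} resolve such ties in favor of the largest purchase, and \eqref{law} does not do so beyond the boundary. Part (3) shows that, for $\alpha<1/4$, the example depends neither on this point nor on \eqref{growth}. With that loading, each purchase made by the law is the largest optimal one. The loading is at most $\gamma Lw$, which can be made arbitrarily small.
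\end{remark}

We first compute $v$ and $G$. If $z<\beta(t)$, the insurer waits until $Z$ meets $\beta$ or until $T$, and then buys up to $m$. If $z\ge\beta(t)$, it moves at once to $y\vee k(z,t)>\bar y$. After that $Z$ is constant, and nothing more is bought because $k(z,\cdot)$ is nonincreasing. So the law is admissible, and it never pays the loading in part (3). For $r\in(0,1]$ put
\[
\tau(z,t,r):=\inf\{s\ge0: z+Y_s\ge\beta(t+s/r)\}\wedge r(T-t),\qquad \tau(z,t,0):=0 .
\]
With $\tau=\tau(z,t,r(y))$ we obtain
\begin{equation}\label{vG}
v(z,t,y)=\lambda\E\tau-\gamma\Var Y_\tau,\qquad G(z,t,y)=z+\lambda\E\tau+y\vee k(z,t).
\end{equation}
Let $\varepsilon_0:=1-\gamma K(\omega)/\lambda>0$. The first lemma says that more time and a higher retention are always welcome.

\begin{lemma}\label{lem:mono}
Fix $z$, and let $t_2\le t_1$ and $r_2\ge r_1$. Then $\tau_i:=\tau(z,t_i,r_i)$ satisfy $\tau_1\le\tau_2$ and
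\[
\Var Y_{\tau_2}-\Var Y_{\tau_1}\le K(\omega)\,\E[\tau_2-\tau_1].
\]
Consequently the corresponding values of $v$ satisfy $v_2-v_1\ge\varepsilon_0\lambda\E[\tau_2-\tau_1]$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:mono}.\end{proof}

\begin{lemma}\label{lem:reg}
The functions $\E\tau$ and $v$ are locally Lipschitz in $(z,\sqrt{T-t},y)$ on $\Qc$, and
\begin{equation}\label{vbound}
\varepsilon_0\lambda\E\tau\le v\le\lambda\E\tau\le(\beta(t)-z)^+ .
\end{equation}
For $t<T$ and $y<\bar y$ we have $\liminf_{a\downarrow0}v(\beta(t)-a,t,y)/a>0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:reg}.\end{proof}

The next lemma is where the exponent $1/4$ enters. A displacement cannot put mass on both sides of a cusp without creating variance.

\begin{lemma}\label{lem:cusp}
Let $\alpha<1/4$. Let $D$ and $\Gamma$ be square-integrable random variables, and let $a_1,a_2\ge0$. Suppose that on an event $\Omega'$ we have $|D|\le R_h$ and
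\[
|\Gamma|\le CR_h\ \text{ if }D<-a_1,\qquad |\Gamma|\ge c(D-a_2)^\alpha-CR_h\ \text{ if }D>a_2 .
\]
Then, as $h\downarrow0$ and with error terms depending only on $\alpha,c,C$,
\[
\min\big\{\E[(D+a_1)^-;\Omega'],\ \E[(D-a_2)^+;\Omega']\big\}\le o(1)\Var\Gamma+o(h).
\]
\end{lemma}
\begin{proof}
Choose $\alpha'\in(\alpha,1/4)$ and put $\theta:=h^{\alpha'}$. For small $h$ we have $CR_h\le\theta/2$.

If $|\E\Gamma|\ge\theta$, then $|\Gamma-\E\Gamma|\ge\theta/2$ on $\Omega'\cap\{D<-a_1\}$. By Chebyshev's inequality the first expectation is at most $4R_h\theta^{-2}\Var\Gamma$. Here $R_h\theta^{-2}\to0$ because $\alpha'<1/4$.

If $|\E\Gamma|<\theta$, let $N:=(D-a_2)^+$. On $\Omega'\cap\{cN^\alpha\ge3\theta\}$ we have $|\Gamma-\E\Gamma|\ge cN^\alpha/2$ and $N\le R_h^{1-2\alpha}N^{2\alpha}$. So the second expectation is at most $(3\theta/c)^{1/\alpha}+4c^{-2}R_h^{1-2\alpha}\Var\Gamma$. Here $\theta^{1/\alpha}=o(h)$ because $\alpha'>\alpha$.
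\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construct}]
Part (2) follows from \eqref{vG}, Lemma~\ref{lem:reg} and the regularity of $k$. We prove (1) and (3) together. The purchase at $T$ is optimal, since it is nonrandom and carries no loading. Fix $(z,t,y)\in\Qc_T$. If $y\ge\bar y$, then $A=0$ and both values of $v$ in \eqref{gain} vanish, so $\Gc_h\le0$. From now on $y<\bar y$ and $h$ is small.

\medskip
\textbf{Step 1. We show that $\Gc_h\le o(h)$ for all pairs $(u,\eta)$ when $z<\beta(t)$.}

Write $D=Y_A$, and put $r:=r(y)$ and $t':=t+A/r\le t+h$. Let $\tau=\tau(z,t,r)$ be defined from the same process $Y$. We apply the strong Markov property and the law of total variance to $Y_\tau$ at the time $A\wedge\tau$. The event $\{\tau<A\}\subset\{\tau<rh\}$ is negligible. Hence, with $v':=v(z+D,t',y)$ and $G':=G(z+D,t',y)$,
\begin{equation}\label{virtual}
v(z,t,y)=\lambda\E A+\E v'-\gamma\Var G'+o(h).
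\end{equation}
Let $\Delta:=G'-G(z+D,t+h,\bar\eta)$. On $\Omega_h$ we have $z+D<\beta(t+h)$, so $k=m$ at both points. Lemma~\ref{lem:mono} and \eqref{vG} then give
\[
\Delta\ge0,\qquad v'-v(z+D,t+h,\bar\eta)\ge\varepsilon_0\Delta\qquad\text{on }\Omega_h .
\]
By Lemma~\ref{lem:reg}, $|G'-\E G'|\le CR_h$ on $\Omega_h$. Therefore
\[
\Var(G'-\Delta)\ge\Var G'-2\Cov(G',\Delta)\ge\Var G'-CR_h\E[\Delta;\Omega_h]-o(h).
\]
Inserting these bounds and \eqref{virtual} into \eqref{gain}, we get $\Gc_h\le-(\varepsilon_0-CR_h)\E[\Delta;\Omega_h]+o(h)\le o(h)$.

\medskip
\textbf{Step 2. We bound the gain in terms of the teeth when $z\ge\beta(t)$.}

Now $v(z,t,y)=0$. Let $\delta_h:=\beta(t)-\beta(t+h)$, so that $0\le\delta_h\le Ch$. Define
\[
\bar G:=G(z+D,t+h,\bar\eta),\qquad
\widetilde G:=G\big(z+D,t+h,\bar\eta\wedge k(z+D,t)\big),\qquad \Gamma:=\widetilde G-G(z,t,y).
\]
In case (1), a pair with $\eta_t\ge\bar y$ has $\Gc_h\le0$ as above. So we may assume $\eta_t<\bar y$. Then \eqref{growth} gives $\bar\eta<\bar y$, and $\widetilde G=\bar G$.

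In case (3), every unit above $\bar y$ is bought while $Z=z+D$, at a time $s\ge t$ when $k(z+D,s)\le k(z+D,t)$. Hence
\[
\Cc\ge\gamma\big((\bar\eta-k(z+D,t))^+\big)^2\ge\gamma(\bar G-\widetilde G)^2 ,
\]
where we used that $G$ is $1$-Lipschitz in $y$ on $[\bar y,m]$.

In both cases $\gamma\Var\bar G+\E\,\Cc\ge\frac\gamma2\Var\Gamma$. By \eqref{gain} and \eqref{vbound},
\begin{equation}\label{reduced}
\Gc_h\le\lambda\E A+\E\big(\beta(t+h)-z-D\big)^+-\frac\gamma2\Var\Gamma .
\end{equation}
Moreover, \eqref{vG} shows that
\begin{equation}\label{Gamma}
\Gamma=D+Q+\psi_t(z)-\Psi,\qquad \psi_t(z+D)\le\Psi\le\psi_{t+h}(z+D),
\end{equation}
where $0\le Q\le(\beta(t+h)-z-D)^+\le(D+\delta_h)^-$. Below, $p,q,e$ refer to the tooth that contains $z$ at time $t$.

\medskip
\textbf{Step 3. We treat the points $z\notin\{p,p+e\}$.}

Here $z>\beta(t)$, so the positive part in \eqref{reduced} and $Q$ vanish on $\Omega_h$. Near $z$, the tooth is a smooth function of the position and of its left endpoint, and that endpoint moves by $O(h)$. Hence $\Gamma=(1-\psi_t'(z))D+O(R_h^2)$ on $\Omega_h$. By \eqref{moments}, $\Var\Gamma=(1-\psi_t'(z))^2\,\E A+o(h)$. Either $\psi_t'(z)\ge\alpha L$ or $\psi_t'(z)=-L$, so \eqref{Lw} gives $\frac\gamma2(1-\psi_t'(z))^2\ge\lambda$. Thus $\Gc_h\le o(h)$.

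\medskip
\textbf{Step 4. We treat the cusps $z=p$ and $z=p+e$.}

The following bounds hold on $\Omega_h$, by \eqref{Theta} and \eqref{Gamma}.

Let $z=p$, so that $\psi_t(z)=0$. If $D>0$, then $\Psi\ge\frac L2e^{1-\alpha}D^\alpha$. If $D<-\delta_h$, there are two possibilities. When $z=\beta(t)$, we have $z+D<\beta(t+h)$ and $\Psi=0$. When $z>\beta(t)$, the point $z+D$ lies on the falling side of the previous tooth at both times, and $\Psi=L|D|$. Therefore
\begin{equation}\label{valley}
|\Gamma|\le CR_h\ \text{ if }D<-\delta_h,\qquad |\Gamma|\ge cD^\alpha-CR_h\ \text{ if }D>0 .
\end{equation}

Let $z=p+e$, so that $\psi_t(z)=Le$. If $D>0$, then $\Psi=Le-LD$. At time $t+h$ the tooth has half-width $e'\in[e,e+\delta_h]$ and its peak is at $q-e'\ge z-\delta_h$. So if $D<-\delta_h$, then $\Psi\le Le+L\delta_h-\frac L2e^{1-\alpha}(-D-\delta_h)^\alpha$. Therefore
\begin{equation}\label{peak}
|\Gamma|\le CR_h\ \text{ if }D>0,\qquad |\Gamma|\ge c(-D-\delta_h)^\alpha-CR_h\ \text{ if }D<-\delta_h .
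\end{equation}

Suppose first that $\alpha<1/4$. We apply Lemma~\ref{lem:cusp} to $D$ in case \eqref{valley} and to $-D$ in case \eqref{peak}. In both cases it bounds the smaller of $\E(D+\delta_h)^-$ and $\E D^+$. Since $\E D\ge0$, the first is the smaller one. Thus
\[
\E(D+\delta_h)^-\le o(1)\Var\Gamma+o(h).
\]
Next, $\E|D|=\E D+2\E D^-\le2\E(D+\delta_h)^-+Ch$. By \eqref{moments},
\[
\E A\le R_h\E|D|+o(h)\le o(1)\Var\Gamma+o(h).
\]
Now \eqref{reduced} gives $\Gc_h\le(o(1)-\gamma/2)\Var\Gamma+o(h)\le o(h)$. In case (3) all the error terms are uniform in $(u,\eta)$. This proves (3), and it proves (1) for $\alpha<1/4$.

It remains to prove (1) when $0\notin U_1$ and $\alpha<1/2$. Since $\eta_t<\bar y$ and $\min U_1>0$, condition \eqref{growth} gives $A\ge ch$. By \eqref{moments} and H\"older's inequality, $\E|D|\ge(\E D^2)^{3/2}(\E D^4)^{-1/2}\ge c\sqrt h$. As $\E D=O(h)$, both $\E D^+$ and $\E D^-$ are at least $c\sqrt h$. The Paley--Zygmund inequality yields $\Pb(D>c\sqrt h)\ge c$ and $\Pb(D<-c\sqrt h)\ge c$. By \eqref{valley} or \eqref{peak}, within $\Omega_h$ we have $|\Gamma|\le CR_h$ on one of these events and $|\Gamma|\ge ch^{\alpha/2}$ on the other. Hence $\Var\Gamma\ge ch^\alpha$, and \eqref{reduced} gives $\Gc_h\le C\sqrt h-ch^\alpha<0$.
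\end{proof}

\section{Necessary Conditions}\label{sec:nec}

We now show that the range of $\alpha$ in Theorem~\ref{thm:construct} cannot be extended beyond $\alpha_*$, whatever law is used. The boundary need not be monotone, and the final cover may be random.

\begin{theorem}\label{thm:fit}
Consider any equilibrium for the fair premium. Suppose that on $\Qc_T$ the function $V$ is locally Lipschitz and $g$ is locally $\alpha$-H\"older for some $\alpha>\alpha_*$. Then smooth fit holds at every exit point.
\end{theorem}

\begin{proof}
Buying up to $m$ at once satisfies \eqref{growth} and gives $\Gc_h=-v(z,t,y)$. Hence $v\ge0$ on $\Qc_T$. Let $(z_0,t_0,y)$ be an exit point, with $\beta$ and $O$ as in Definition~\ref{def:exit}. We omit $y$ from the notation, and all perturbations below have $\eta\equiv y$. If smooth fit fails, there is $\epsilon>0$ such that
\begin{equation}\label{kink}
v(z_0-a,t_0)\ge3\epsilon a\quad\text{for arbitrarily small }a>0 .
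\end{equation}

\textbf{Step 1. We reach a contradiction when $1/2<\alpha\le1$.}

Take $u\equiv1$ and $h=a^2$, with $a$ as in \eqref{kink}. Since $v$ is locally Lipschitz, $v(\cdot,t_0+h)\ge\epsilon a$ on an interval of length $ca$ around $z_0-a$. The variable $D$ is Gaussian with mean $O(a^2)$ and variance $r(y)a^2$. Hence $\E v(z_0+D,t_0+h)\ge c\sqrt h$, whereas $\Var G(z_0+D,t_0+h)\le Ch^\alpha$. So $\Gc_h/h\to\infty$ along a sequence, which is impossible.

In the remaining steps $0\in U_1$. Lowering $\alpha$ if necessary, we assume $1/4<\alpha<1/2$.

\medskip
\textbf{Step 2. We show that the exponent doubles on the waiting side.}

We claim that, for small $a>0$ and small $t-t_0\ge0$,
\begin{equation}\label{double}
|G(\beta(t)-a,t)-G(\beta(t),t)|\le Ca^{2\alpha}.
\end{equation}
Let $\widetilde Z_s$ be the surplus at time $t+s$ when it starts from $(\beta(t)-a,t)$ with $\pi\equiv1$ and $\xi\equiv y$. Let $\varsigma:=\inf\{s:\widetilde Z_s\ge\beta(t+s)\}$. Choose $s_1\in(0,(T-t_0)/2)$ so that $O$ contains all $(z,s)$ with $t_0\le s\le t_0+2s_1$ and $|z-\beta(s)|\le s_1$. Since $\beta$ is Lipschitz, \eqref{passage} gives
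\begin{equation}\label{tail}
\Pb(\varsigma>s)\le Ca/\sqrt s,\qquad 0<s\le s_1 .
\end{equation}
Let $\varsigma'$ be the smallest of $\varsigma$, $s_1$, and the first time at which the distance $\beta(t+s)-\widetilde Z_s$ equals $s_1$. This distance has bounded drift, so its mean at $\varsigma'$ is at most $a+C\E[\varsigma\wedge s_1]\le Ca$. Together with \eqref{tail}, this gives $\Pb(\varsigma'<\varsigma)\le Ca$.

Up to $\varsigma'$ the process $\widetilde Z$ is the equilibrium surplus, so $G(\beta(t)-a,t)=\E G(\widetilde Z_{\varsigma'},t+\varsigma')$. On $\{\varsigma'=\varsigma\}$ the integrand is within $C\varsigma^\alpha$ of $G(\beta(t),t)$. Finally, \eqref{tail} gives
\[
\E(\varsigma\wedge s_1)^\alpha\le a^{2\alpha}+Ca\int_{a^2}^\infty s^{\alpha-3/2}\,\dd s\le Ca^{2\alpha}.
\]
This proves \eqref{double}.

\medskip
\textbf{Step 3. We find, for each small $h$, a perturbation with $\Gc_h\ge v(z_0-h,t_0)-o(h)$.}

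Take $t=t_0$ and $a=h$ in the definitions of $\widetilde Z$ and $\varsigma$. Starting from $z_0$, use the regular control $u^h_s:=\mathbf 1_{\{s<t_0+\varsigma\}}$. Then $z_0+D=\widetilde Z_{\varsigma\wedge h}+h$. By \eqref{tail},
\begin{equation}\label{three}
\Pb(\varsigma>h)\le C\sqrt h,\qquad \E[\varsigma\wedge h]\le Ch^{3/2},\qquad
\E(\varsigma\wedge h)^{2\alpha}\le Ch\int_0^hs^{2\alpha-3/2}\,\dd s\le Ch^{1/2+2\alpha}.
\end{equation}
The last integral converges because $\alpha>1/4$.

Apply the strong Markov property at $\varsigma\wedge h$ to the equilibrium started from $(z_0-h,t_0)$. Leaving $O$ before that time is negligible. We drop the variance term and use that $v=0$ on the curve, and obtain
\[
v(z_0-h,t_0)\le\E[v(\widetilde Z_h,t_0+h);\varsigma>h]+Ch^{3/2}.
\]
Since $v$ is nonnegative and locally Lipschitz, it follows that
\[
\E v(z_0+D,t_0+h)\ge\E[v(\widetilde Z_h+h,t_0+h);\varsigma>h]\ge v(z_0-h,t_0)-Ch^{3/2}.
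\]

For the variance, we compare $G(z_0+D,t_0+h)$ with the constant $G(z_0+h,t_0+h)$. On $\{\varsigma\le h\}$ we have $z_0+D=\beta(t_0+\varsigma)+h$, so they differ by at most $C\varsigma^\alpha$. On $\{\varsigma>h\}\cap\Omega_h$ we pass from $z_0+D$ to $\widetilde Z_h$, then to $\beta(t_0+h)$, and then to $z_0+h$. The first and last moves have length $O(h)$, and \eqref{double} applies to the middle one. So the difference is at most $CR_h^{2\alpha}$. By \eqref{three},
\[
\Var G(z_0+D,t_0+h)\le Ch^{1/2+2\alpha}+C\sqrt h\,R_h^{4\alpha}=o(h).
\]
Since $v(z_0,t_0)=0$, the claim follows from \eqref{gain}.

\medskip
\textbf{Step 4. We combine these perturbations into one that does not depend on $h$.}

By \eqref{kink} and Step 3, there are arbitrarily small $h$ for which $u^h$ gives $\Gc_h\ge2\epsilon h$. Fix such an $h$. Changing the process $u^h$ in any way on $[t_0,t_0+h')$ changes $D$ by $O(\sqrt{h'})$ in $L^2$. The functions $v$ and $G-z$ are bounded and continuous in $z$ at time $t_0+h$. So if $h'$ is small enough, every such modification still has $\Gc_h\ge\epsilon h$.

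Choose such values $h_1>h_2>\cdots\to0$ recursively, with $h_{n+1}$ small enough for $h_n$. Let $u:=u^{h_n}$ on $[t_0+h_{n+1},t_0+h_n)$, and $u:=0$ elsewhere. This control is progressively measurable with values in $\{0,1\}\subset U_1$, and $\Gc_{h_n}\ge\epsilon h_n$ for all $n$. This contradicts Definition~\ref{def:eq}.
\end{proof}

\section{Reinsurance Application and Interaction of the Two Controls}\label{sec:app}

\subsection{The Effect of an Unused Regular Control}

The law \eqref{law} always writes full volume. Nevertheless, whether it is an equilibrium depends on the smallest volume that is allowed.

\begin{corollary}\label{cor:joint}
Let Assumption~\ref{as:beta} hold and let $1/4<\alpha<1/2$. For the fair premium, the law \eqref{law} is an equilibrium when $U_1=[u_0,1]$ for any $u_0\in(0,1]$, including the singular-control-only problem $u_0=1$. It is not an equilibrium when $U_1=[0,1]$.
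\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:construct}(1). The functions $V$ and $g$ do not depend on $U_1$, so the second follows from Theorems~\ref{thm:construct}(2) and~\ref{thm:fit}.
\end{proof}

\subsection{The Range of Equilibrium Costs}

For $\gamma<\lambda$ the model has an equilibrium that is affine in $x$, like the explicit solutions of \citet{LLZ}. It takes $\Pi\equiv1$ and buys all the cover at time $T$, so that
\[
v=(\lambda-\gamma)r(y)(T-t),\qquad G=z+m+\lambda r(y)(T-t).
\]
Indeed, Step 1 of the proof of Theorem~\ref{thm:construct} applies with $\tau=r(T-t)$ and $\varepsilon_0=1-\gamma/\lambda$. From the initial state $(x_0,0,0)$ its cost is $x_0-(\lambda-\gamma)T$.

Let $\mathcal E$ be the set of all equilibrium costs at $(x_0,0,0)$. Let $J^{\mathrm{pre}}$ be the infimum of $J(x_0,0,0;\pi,\xi)$ over all control pairs for which $\xi_T$ is nonrandom.

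\begin{theorem}\label{thm:range}
Let the premium be fair and let $\gamma\le\lambda/5$. For all $T,m>0$,
\[
[J^{\mathrm{pre}},x_0]\subset\mathcal E\subset\big[J^{\mathrm{pre}}-\gamma m(\sqrt T+\lambda T),\,x_0\big].
\]
For any $\alpha\in(0,\alpha_*)$, each point of the first interval is attained by a law of the form \eqref{law}. The number $J^{\mathrm{pre}}$ does not depend on $m$, and $J^{\mathrm{pre}}=x_0-\lambda T+o(T)$ as $T\to\infty$.
\end{theorem}

\begin{proof}
\textbf{Step 1. We solve the pre-commitment problem.}

Let $z_0=-x_0$. Every control pair gives $Z_T=z_0+Y_\tau$ for a stopping time $\tau\le T$. If $\xi_T$ is nonrandom, its cost is $x_0-(\E Y_\tau-\gamma\Var Y_\tau)$. Let $v^*$ be the supremum of the bracket over all $\tau\le T$. We use the usual embedding; see \citet{ZL} and, for stopping, \citet{PP}. We have $v^*=\sup_\kappa\Phi(\kappa)$, where
\[
\Phi(\kappa):=\sup_{\tau\le T}\E[Y_\tau-\gamma(Y_\tau-\kappa)^2].
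\]
The function $\Phi$ is continuous and tends to $-\infty$ as $|\kappa|\to\infty$. So it has a maximizer $\kappa^*$, and any stopping time that is optimal for $\Phi(\kappa^*)$ attains $v^*$. With $\kappa_0:=\kappa^*+\frac1{2\gamma}-\frac1{2\lambda}$, It\^o's formula gives
\[
\E[Y_\tau-\gamma(Y_\tau-\kappa^*)^2]=-\gamma(\kappa^*)^2-2\gamma\lambda\,\E\int_0^\tau(Y_s-\kappa_0)\,\dd s .
\]
Hence, when a time $S>0$ remains, immediate stopping is optimal exactly when the current value of $Y-\kappa_0$ is at least the Gittins-type index
\[
b(S):=\sup_{\tau\le S,\ \E\tau>0}\frac{-\E\int_0^\tau Y_s\,\dd s}{\E\tau}.
\]
Put $b(0):=0$. For a continuous gain process with integrable supremum on a finite horizon, the first time at which the Snell envelope equals the gain is optimal \citep[Theorem 2.2]{PS}. By the Markov property, the envelope is the same in every filtration in which $Y$ is a Brownian motion with drift. So $v^*$ is attained by $\tau(z_0,0,1)$ for the boundary
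\[
\beta^*(t):=z_0+\kappa_0+b(T-t).
\]

\textbf{Step 2. We check Assumption~\ref{as:beta} for $\beta^*$.}

The function $b$ is nondecreasing, and small deterministic times show that $b\ge0$. From $0\le\E Y_\tau^2=\E\tau+2\lambda\E\int_0^\tau Y_s\,\dd s$ we get $b\le1/(2\lambda)$. By scaling, $b(S)=\sqrt S\,\hat b(\lambda\sqrt S)$, where
\[
\hat b(\theta):=\sup_{\tau\le1,\ \E\tau>0}\frac{-\E\int_0^\tau(\theta s+B_s)\,\dd s}{\E\tau}
\]
is nonincreasing. For $\tau\le1$ we have $|\E\int_0^\tau B_s\,\dd s|=|\E[\tau B_\tau]|\le(\E\tau^2\,\E\tau)^{1/2}\le\E\tau$, so $\hat b\le1$ on $[0,\infty)$. Hence $0\le b(S')-b(S)\le\sqrt{S'}-\sqrt S$ for $S\le S'$. Thus Assumption~\ref{as:beta} holds with $\omega=1/(2\lambda)$.

\medskip
\textbf{Step 3. We prove the inclusions and the asymptotics.}

By Theorem~\ref{thm:construct}, each boundary $\beta^*-a$ with $a\ge0$ gives an equilibrium, and its final cover is nonrandom. For $a=0$ the cost is $x_0-v^*$, so $J^{\mathrm{pre}}=x_0-v^*$. For large $a$ the cost is $x_0$. Shifting the boundary has the same effect on $v$ as shifting $z$, so the cost is continuous in $a$ by Lemma~\ref{lem:reg}. This proves the first inclusion.

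Every equilibrium has $v\ge0$, as in the proof of Theorem~\ref{thm:fit}, so its cost is at most $x_0$. For any control pair, the standard deviations of $\xi_T$ and $Z_T$ are at most $m/2$ and $\sqrt T+\lambda T$. Hence $\Var(Z_T+\xi_T)\ge\Var Z_T-m(\sqrt T+\lambda T)$, which gives the second inclusion.

Finally, $v^*\le\lambda T$. For $\epsilon\in(0,1)$, stop $Y$ at the level $d=(1-\epsilon)\lambda T$ or at time $T$. Then $0\le d-Y_\tau\le(d-Y_T)^+$, which tends to $0$ in $L^2$ as $T\to\infty$. So $v^*\ge(1-\epsilon)\lambda T-o(1)$.
\end{proof}

\paragraph{Interpretation.}
An insurer that starts in $\{z<\beta(t)\}$ always ends with the cover $m$ and never sees the teeth. Their height is at most $Lw/2$ and can be arbitrarily small. Yet they decide where the insurer leaves, and on long horizons they can remove almost all of the variance penalty $\gamma T$ paid in the affine equilibrium. Irreversibility is what allows the cusp to move with the boundary: an insurer that has bought $m$ on the curve cannot sell cover back when the teeth later pass over its position.

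\appendix
\section{Proof of Lemma \ref{lem:mono}}\label{app:mono}

\begin{proof}
The second stopping time has a higher boundary and a longer horizon, so $\tau_1\le\tau_2$. Put
\[
S_i:=r_i(T-t_i),\quad \delta:=S_2-S_1,\quad \nu:=\E[\tau_2-\tau_1],\quad d:=\beta(T)-z,\quad d_0:=\sqrt{\omega/(2\lambda\chi^3)} .
\]
Then $K(\omega)=1+2\lambda(\omega+d_0)$, and both boundaries for $Y$ lie in $[d,d+\omega]$. Let $\mu_1:=\E Y_{\tau_1}\ge0$. It\^o's formula and $\E Y_{\tau_2}=\mu_1+\lambda\nu$ give
\begin{equation}\label{I}
\Var Y_{\tau_2}-\Var Y_{\tau_1}\le\nu+2\lambda I,\qquad I:=\E\int_{\tau_1}^{\tau_2}(Y_s-\mu_1)\,\dd s .
\end{equation}
If $d\le d_0$, then $I\le(\omega+d_0)\nu$ and we are done. Assume that $d>d_0$. Let $\zeta$ be the first passage time of $Y$ to $d$, with distribution function $F$ and density
\[
f(s)=\frac{d}{\sqrt{2\pi s^3}}\exp\Big(-\frac{(d-\lambda s)^2}{2s}\Big).
\]
Both are extended by zero to $s\le0$.

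\medskip
\textbf{Step 1. We show that $\frac\omega\lambda f\le F+d_0^2/d^2$.}

Let $s_0:=d/\sqrt{\lambda^2+2\lambda/\omega}$. For $s\le s_0$ we have $d-\lambda s\ge\chi d$. Since $\sup_{a>0}a^{3/2}\mathrm e^{-a/2}/\sqrt{2\pi}<1/2$, this gives $f(s)\le1/(2\chi^3d^2)$, that is, $\frac\omega\lambda f(s)\le d_0^2/d^2$. For $s\ge s_0$,
\[
\frac{f'(s)}{f(s)}\le\frac{d^2}{2s^2}-\frac{\lambda^2}2\le\frac\lambda\omega ,
\]
so $\frac\omega\lambda f-F$ is nonincreasing there.

\medskip
\textbf{Step 2. We show that $\nu\le\delta(1+d_0^2/d^2)$.}

If $r_1=0$, then $\nu\le S_2=\delta$. Otherwise, extend $\beta$ by $\beta(0)$ to negative times, and set
\[
\hat\tau(S):=\inf\{s\ge0:z+Y_s\ge\beta(T-(S-s)/r_1)\}\wedge S .
\]
Then $\hat\tau(S_1)=\tau_1$, and $\hat\tau(S_2)\ge\tau_2$ because $r_1\le r_2$. Let $H(S)$ be the mean of the same stopping time with $z$ replaced by $\beta(T)$. The function $H$ is nondecreasing, and $0\le H\le\omega/\lambda$ by Wald's identity. So $\dd H$ is a measure on $[0,\infty)$ of mass at most $\omega/\lambda$. The strong Markov property at $\zeta$ gives
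\[
\E\hat\tau(S)=\E[\zeta\wedge S]+\int_0^Sf(s)H(S-s)\,\dd s=\int_0^S(1-F(s))\,\dd s+\int F(S-u)\,\dd H(u).
\]
By Step 1, the derivative in $S$ is at most $1-F(S)+\frac\omega\lambda\sup_{s\le S}f(s)\le1+d_0^2/d^2$. Integrating over $[S_1,S_2]$ proves the claim.

\medskip
\textbf{Step 3. We bound $I$.}

Let $n(s):=\E[d-Y_s;\,s<\zeta]=d-\lambda\E[\zeta\wedge s]$. This function takes values in $[0,d]$ and is $\lambda$-Lipschitz. Since $\tau_1\ge\zeta\wedge S_1$, we have $\mu_1\ge d-n(S_1)$. Hence, for $s<\tau_2$,
\[
Y_s-\mu_1\le\omega+n(S_1)-(d-Y_s)\mathbf 1_{\{s<\zeta\}} .
\]
On $\{s<\zeta\}$, the condition $\tau_1\le s<\tau_2$ is equivalent to $S_1\le s<S_2$. Therefore
\[
I\le(\omega+n(S_1))\nu-\int_{S_1}^{S_2}n(s)\,\dd s\le\omega\nu+n(S_1)(\nu-\delta)+\lambda\delta^2 .
\]
If $\nu\le\delta$, the middle term is nonpositive. Otherwise, Step 2 bounds it by $\delta d_0^2/d\le d_0\nu$. So \eqref{I} gives
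\[
\Var Y_{\tau_2}-\Var Y_{\tau_1}\le K(\omega)\nu+2\lambda^2\delta^2 .
\]
Divide the segment from $(t_1,r_1)$ to $(t_2,r_2)$ into $N$ equal parts, apply this inequality to each part, and add. The quadratic terms sum to $O(1/N)$, and letting $N\to\infty$ proves the variance bound. The statement about $v$ follows from \eqref{vG}.
\end{proof}

\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}

\begin{proof}
The first inequality in \eqref{vbound} is Lemma~\ref{lem:mono} with $r_1=0$. The others follow from \eqref{vG} and $Y_\tau\le(\beta(t)-z)^+$.

Let $t<T$, $r=r(y)>0$ and $z=\beta(t)-a$. For $s\le s_1:=r(T-t)/2$ we have $\beta(t+s/r)\ge\beta(t)-Cs$. So \eqref{passage} gives $\E\tau\ge s_1\Pb(\tau\ge s_1)\ge ca$. With \eqref{vbound}, this proves the last assertion.

For the Lipschitz property we rescale time to $[0,1]$. For a state $\mathbf p=(z,t,y)$ and $S=T-t$, put
\[
Z^{\mathbf p}_s:=z+\lambda r(y)Ss+\varrho(y)\sqrt S\,B_s,\qquad
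\beta^{\mathbf p}_s:=\beta(T-S(1-s)),\qquad
\vartheta^{\mathbf p}:=\inf\{s:Z^{\mathbf p}_s\ge\beta^{\mathbf p}_s\}\wedge1 .
\]
Then $Z^{\mathbf p}_{\vartheta^{\mathbf p}}$ has the law of $z+Y_\tau$. Take two states $\mathbf p,\mathbf p'$ in a bounded set, and let
\[
\vartheta:=\vartheta^{\mathbf p}\wedge\vartheta^{\mathbf p'},\qquad
\Delta:=\sup_{s\le1}\big(|Z^{\mathbf p}_s-Z^{\mathbf p'}_s|+|\beta^{\mathbf p}_s-\beta^{\mathbf p'}_s|\big).
\]
Assumptions~\ref{as:model} and~\ref{as:beta} give $\|\Delta\|_{L^2}\le C\big(|z-z'|+|\sqrt S-\sqrt{S'}|+|y-y'|\big)$.

Let $N:=Z^{\mathbf p}_{\vartheta^{\mathbf p}}-Z^{\mathbf p}_\vartheta$. It vanishes unless $\vartheta^{\mathbf p'}<\vartheta^{\mathbf p}$. On that event $Z^{\mathbf p'}_\vartheta\ge\beta^{\mathbf p'}_\vartheta$, and since $\beta^{\mathbf p}$ is nonincreasing, $N\le\beta^{\mathbf p}_\vartheta-Z^{\mathbf p}_\vartheta\le\Delta$. Moreover, $N$ is an increment of a Brownian motion with drift $\lambda$ over the duration $A':=r(y)S(\vartheta^{\mathbf p}-\vartheta)\le T$. Hence
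\[
0\le\E[N\mid\Fc_\vartheta]=\lambda\E[A'\mid\Fc_\vartheta]\le\Delta,\qquad
\E[N^2\mid\Fc_\vartheta]\le2(1+\lambda^2T)\,\E[A'\mid\Fc_\vartheta]\le C\Delta .
\]
So the first two moments of $Z^{\mathbf p}_{\vartheta^{\mathbf p}}$ and of $Z^{\mathbf p}_\vartheta$ differ by at most $C\|\Delta\|_{L^2}$. The same holds for $\mathbf p'$, and $|Z^{\mathbf p}_\vartheta-Z^{\mathbf p'}_\vartheta|\le\Delta$. Therefore the first two moments of $z+Y_\tau$ are locally Lipschitz in $(z,\sqrt{T-t},y)$, and so are $\E\tau$ and $v$.
\end{proof}

\end{document}
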